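\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\title{The Capacity of Private Information Retrieval from Decentralized File-Wise Linear Caches Hidden from the Data Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from a data center holding $K$ files and $N$ non-colluding databases, each caching a fraction $\mu$ of the library. Every database chooses its cache independently. The choice is known to the users and hidden from the data center. The caches are filled once and must then serve any prescribed number of users with perfect joint privacy, where the file length may grow with that number. When the caches encode each file separately and linearly, and retrieval is unrestricted, we show that the optimal normalized download cost is
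$1+\frac{1}{1+N\mu}+\dots+\frac{1}{(1+N\mu)^{K-1}}$
for all $K$, $N$ and $\mu>0$. This is less than $1+\frac{1}{N\mu}$ for every library size. In contrast, the cost found by Wei, Arasli, Banawan and Ulukus for uncoded caches grows linearly in $K$ for every $\mu<1$. When $N\mu<1$, so does the cost of every placement known to the data center, even a coded and centralized one. As $K\to\infty$, linear coding across files gives no further gain, and nonlinear caches gain at most a factor of two. The scheme uses secret shifts to make the data center act as many non-colluding databases. Its file length is exponential in the number of users. The converse splits the storage into layers defined by what each database has learned from earlier queries.
\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, a user downloads one of $K$ files from several non-communicating databases, none of which may learn which file it is. Write
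\begin{align}
f_K(x)=1+\frac1x+\dots+\frac{1}{x^{K-1}}.
\end{align}
Sun and Jafar \cite{SunJafar} proved that with $N$ replicas of the library, the optimal download per desired symbol is $f_K(N)$.

Replication is expensive, and much work has asked what happens when each database stores only a fraction $\mu$ of the library. The cost $f_K(N\mu)$ is attained by uncoded storage when $N\mu$ is an integer \cite{Attia}, and by MDS coded storage when $1/\mu$ is an integer not exceeding $N$ \cite{BanawanUlukus}; see also \cite{Chan,Fazeli}. Banawan, Arasli and Ulukus \cite{Improved} found further points on this curve and asked whether the entire curve can be reached. Bounds for unrestricted storage codes appear in \cite{Tian,Guo}. In all these works the placement is designed centrally and is public.

The work closest to ours is that of Wei, Arasli, Banawan and Ulukus \cite{Wei}. Following the decentralized caching of \cite{MAN}, they let each database fill its cache independently, and they let the user contact $N$ databases together with a data center that holds all files. For uncoded caches with a known placement, they found the optimal cost to be
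\begin{align}\label{eq:wei}
\E\big[f_K\big(1+\mathrm{Bin}(N,\mu)\big)\big].
\end{align}
This is at least $K(1-\mu)^N$, so a fixed fraction of the whole library is downloaded in every retrieval. For small caches, neither coding nor central coordination removes this obstacle: every placement known to the data center costs at least $K(1-N\mu)$, as we recall in Remark~\ref{rem:public}.

We start from a feature of decentralization that \cite{Wei} does not use. A database that chooses its own cache need not tell the data center what it chose. Secret side information is known to help in PIR \cite{Kadhe}, as are secret precomputed hints \cite{CK,ISW}. However, the usual hint is spent once it has been used, while a shared cache has to serve far more retrievals than it holds files. We therefore require one static placement to serve any prescribed number of users, and to protect all their demands jointly.

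In this work, we show that the optimal cost in this model, over caches that encode each file separately and linearly, is
\begin{align}\label{eq:ours}
f_K(1+N\mu)=f_K\big(\E[1+\mathrm{Bin}(N,\mu)]\big).
\end{align}
The expectation in \eqref{eq:wei} moves inside $f_K$, and the term that is linear in $K$ disappears. One cache holding any fixed fraction of the library is enough for a retrieval rate bounded away from zero. Since $1+N\mu$ is the total storage in units of the library, \eqref{eq:ours} is the curve of \cite{Improved} for the present model, and every point on it is attained without coordination. We also prove that as $K\to\infty$ this cost is optimal among all linear caches, and is within a factor of two of optimal among all caches.

For the achievability, the data center plays the role of many databases of a coded PIR scheme. Secret shifts of the symbol positions prevent it from telling which of its subqueries belong together. Making subqueries unlinkable is an idea from PIR with anonymous channels \cite{IKOS,Shuffle}, where a shuffler mixes the queries of many users. Here there is no shuffler and the users act separately. That one coded string can serve many private demands is familiar from demand-private coded caching \cite{YanTuninetti}, whose relation to two-server PIR is studied in \cite{Gholami}. For the converse, the induction of \cite{SunJafar} does not apply directly, because the queries are no longer private once we condition on the placement. We run it inside layers of the storage. The layers form a filtration of Harder--Narasimhan type \cite{HN}, built from the subspaces that each database can identify from its own view.

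\section{System Model}\label{sec:model}

A data center DB$_0$ stores $K\geq2$ independent files $W=(W_1,\dots,W_K)$, each uniform on $\F^L$. The finite field $\F$ is chosen by the scheme, and entropies are in $|\F|$-ary units. There are $N\geq1$ databases DB$_1,\dots,$ DB$_N$ with storage fraction $0<\mu\leq1$. We write
\begin{align}
\sigma=1+N\mu .
\end{align}
All random variables take finitely many values.

In the \emph{caching phase}, the library is broadcast. Each DB$_n$ draws a key $R_n$ from a common distribution, independently of the other keys and of $W$, and stores
\begin{align}
Z_n=\varphi(R_n,W),
\end{align}
a string of at most $\mu KL$ symbols. We set $Z_0=W$, let $R_0$ be a constant, and write $R=R_{1:N}$. The caches are \emph{linear} if $\varphi(r,\cdot)$ is linear for every $r$. They are \emph{file-wise linear} if, in addition, each stored symbol involves only one file. Uncoded caches are file-wise linear.

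In the \emph{retrieval phase}, there are $M$ users. User $i$ knows its serial number $i$, its demand $\theta_i\in[K]$ and the keys $R$. From these and its own independent randomness it forms queries $Q_{0,i},\dots,Q_{N,i}$. DB$_n$ returns a string $A_{n,i}$ over $\F$. This string is an arbitrary function of $(i,Q_{n,i},R_n,Z_n)$, and its length is determined by $(i,Q_{n,i},R_n)$. The caches are never updated. The reliability constraint is
\begin{align}\label{eq:rel}
H(W_{\theta_i}\mid A_{0:N,i},Q_{0:N,i},R)\leq\epsilon L\qquad\text{for all } i \text{ and } \theta_i .
\end{align}
The \emph{view} of DB$_n$ after $\tau$ users is $\cV_n(\tau)=(R_n,Q_{n,1},\dots,Q_{n,\tau})$. The privacy constraint is that, for every $n\in\{0,\dots,N\}$,
\begin{align}\label{eq:priv}
\text{the law of } \cV_n(M) \text{ is the same for all } (\theta_1,\dots,\theta_M)\in[K]^M .
\end{align}
Keys and queries are independent of $W$, so \eqref{eq:priv} stays true if the files and the answers of DB$_n$ are added to the view. The view of DB$_0$ contains no keys. That is, neither the databases nor the users disclose the placement to the data center.

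A scheme has cost at most $D$ if, for every $i$ and $\theta_i$, the expected total length of $A_{0:N,i}$ is at most $DL$. We call $D$ \emph{achievable} if such a scheme exists for every $M$ and every $\epsilon>0$, where $\F$ and $L$ may depend on $M$ and $\epsilon$. Let
\begin{align}
D^*_{\rm fw}\geq D^*_{\rm lin}\geq D^*_{\rm all}
\end{align}
be the infima of the achievable costs with file-wise linear, linear and arbitrary caches, respectively. The capacity is the reciprocal of the optimal cost.

\section{Main Results and Discussions}

Our first theorem gives the exact optimal cost for file-wise linear caches.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for all $K\geq2$, $N\geq1$ and $0<\mu\leq1$,
\begin{align}
D^*_{\rm fw}=1+\frac{1}{1+N\mu}+\dots+\frac{1}{(1+N\mu)^{K-1}} .
\end{align}
This cost is approached by zero-error schemes that remain private even if each of {\rm DB}$_1,\dots,$ {\rm DB}$_N$ knows all the keys.
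\end{theorem}

The second theorem bounds what more general caches can gain for a large library.

\begin{theorem}\label{thm:joint}
In the same model, for fixed $N$ and $\mu$ and as $K\to\infty$,
\begin{align}
1+\frac{1}{N\mu}-O(K^{-1/6})&\leq D^*_{\rm lin}\leq1+\frac{1}{N\mu},\label{eq:lin}\\
1+\frac{1}{2N\mu}-O(K^{-1/2})&\leq D^*_{\rm all}\leq1+\frac{1}{N\mu}.\label{eq:all}
\end{align}
\end{theorem}

Section~\ref{sec:ach} gives the scheme, which proves all the upper bounds. Section~\ref{sec:conv} proves the lower bounds. We begin with an example.

\subsection{Motivating Example: $N=1$ and $\mu=\frac12$}

Here any placement known to the data center costs at least $K/2$, while Theorem~\ref{thm:main} gives $3(1-(2/3)^K)$. We describe a simpler binary scheme of cost $3$.

\subsubsection{Achievability Scheme}

Each retrieval has two rounds, so there are $2M$ rounds in all. Let $\cX=(\F_2^K)^{2M}$, and let $x^{(i)}\in\F_2^K$ be the block of $x\in\cX$ reserved for round $i$. Each file has two bits at every position $x\in\cX$. Collect the first bits of the $K$ files in $a(x)\in\F_2^K$ and the second bits in $b(x)\in\F_2^K$. DB$_1$ draws a uniform $r\in\cX$ and stores
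\begin{align}
z(x)=a(x)+b(x+r),\qquad x\in\cX .
\end{align}

In round $i$, a user who wants file $\theta$ draws a uniform $s\in\F_2^K$. It sends $s$ to DB$_1$ and $(s+e_\theta,\ s+r^{(i)})$ to DB$_0$, where $e_\theta$ is the $\theta$th unit vector. For every $x$ it receives
\begin{align}
\text{from DB}_0:&\quad A(x)=\langle x^{(i)}+s+e_\theta,\,a(x)\rangle,\qquad A'(x)=\langle x^{(i)}+s+r^{(i)},\,b(x)\rangle,\\
\text{from DB}_1:&\quad A''(x)=\langle x^{(i)}+s,\,z(x)\rangle .
\end{align}
Then $A(x)+A'(x+r)+A''(x)=a_\theta(x)$. In its second round, the user moves $e_\theta$ to the other half of the query to DB$_0$ and obtains $b_\theta$. It downloads $6|\cX|$ bits for a file of $2|\cX|$ bits.

DB$_1$ sees only independent uniform vectors. So does DB$_0$, because each round uses a new block of $r$. The rounds use up the key, which is short. They all reuse the same cached data.

\subsubsection{Outline of the Converse}

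Given the desired file, the answer of DB$_1$ above is a function of the answer of DB$_0$ and has half its length. The two lengths add up to $\sigma=\frac32$ times the length needed to describe both answers. If such a ratio could never exceed $\sigma$, the induction of \cite{SunJafar} would give the bound $f_K(\sigma)$. The ratio can be larger, for instance on a part of the library that DB$_1$ always caches. Moreover, the data center may discover such parts as it sees more queries. In Section~\ref{sec:conv} we wait until further queries reveal almost nothing new of this kind. At that time the storage splits into layers, each with its own ratio, and the average ratio is at most $\sigma$.

\subsection{Further Examples and Numerical Results}

The following table compares the costs for $K=100$ files and $N=10$ databases. The middle row is shown only where it is positive.

\begin{center}
\begin{tabular}{l|cccc}
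$\mu$ & $0.02$ & $0.05$ & $0.1$ & $0.3$\\\hline
Uncoded decentralized caches, \eqref{eq:wei} & $82.1$ & $60.6$ & $36.0$ & $4.20$\\
Lower bound $K(1-N\mu)$ for any known placement & $80$ & $50$ & -- & --\\
Theorem~\ref{thm:main} & $6.00$ & $3.00$ & $2.00$ & $1.33$
\end{tabular}
\end{center}

\subsection{Remarks}

\begin{remark}\label{rem:public}
When $N\mu<1$, hiding the placement is necessary for a bounded cost. This follows from a standard argument; compare \cite{Attia,Tian}. Suppose that the law of $(R,Q_{0,1})$ does not depend on $\theta_1$. Then neither does $h_k=H(A_{0,1}\mid Z_{1:N},W_{1:k},R,Q_{0,1})$. Reliability for the demand $k$ gives $h_{k-1}\geq H(W_k\mid Z_{1:N},W_{1:k-1},R)+h_k-\epsilon L$. Summing over $k$ gives $D\geq K(1-N\mu-\epsilon)$ for arbitrary caches.
\end{remark}

\begin{remark}
The requirement of arbitrarily many users matters. For $N=1$ and $M\leq\mu K$, the database can store one secret random combination of the files for each user. The user fetches it and asks the data center for the same combination plus $W_\theta$, at cost $2$. This is the one-time use of hints, as in \cite{CK}. Serving more users in this way requires refilling the cache, which our model excludes.
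\end{remark}

\begin{remark}
Theorem~\ref{thm:main} does not extend to coding across files at finite $K$. For $K=2$, $N=1$ and $\mu=\frac12$, caching $W_1+W_2$ gives cost $\frac32<\frac53$ \cite[Construction~A]{Guo}. By \eqref{eq:lin}, such linear gains vanish as $K$ grows.
\end{remark}

\begin{remark}
Our converse proofs do not use the independence of the keys or the equality of their laws. They therefore hold for coordinated placements as well, whether hidden or public. For file-wise linear caches, coordination brings no gain over the decentralized scheme.
\end{remark}

\section{Achievability Scheme}\label{sec:ach}

Since $f_K$ is continuous, we may assume that $\mu$ is rational. Choose a multiple $T$ of $N$ such that $a=\mu T$ is an integer, and put
\begin{align}
S=T+Na=\sigma T .
\end{align}
Let $\F$ be a large field of characteristic two. Each file is cut into $T$ pieces. We think of the system as having $T+N$ \emph{nodes}. Each piece $j\in[T]$ is a node operated by the data center, and each database $n\in[N]$ is a node. The letters $j$ and $n$ always refer to these two kinds of nodes, and $v$ refers to either. Node $v$ has a matrix $G_v$ with $T$ columns. For a piece, $G_j$ is the $j$th unit row. For a database, $G_n$ is $a\times T$. These matrices have $S$ rows in total.

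\subsection{A Nonvanishing Determinant}

\begin{lemma}\label{lem:det}
Let $C_v$ be a $T\times S$ matrix for each node $v$. Regard the entries of all $C_v$ and of the $N$ matrices $G_n$ as indeterminates over $\F_2$. Then the $ST\times ST$ matrix formed by stacking the blocks $G_v\otimes C_v$ has a nonzero determinant.
\end{lemma}

\begin{proof}
We specialize the indeterminates in an extension field. Let $T_0=T/N$ and write $a=uT_0+a'$ with $0\leq a'<T_0$. Then $S=(u+1)T+Na'$, and $u<N$ if $a'>0$. Divide the pieces into $N$ groups of size $T_0$. For group $h$, let databases $h+1,\dots,h+u$ (modulo $N$) hold all its pieces. If $a'>0$, let database $h+u+1$ hold $a'$ combinations of these pieces given by a Cauchy matrix. Every $G_n$ then has $a$ rows.

With these $G_n$, the determinant is a product of $N$ polynomials in the entries of the $C_v$, one for each group. It suffices to show that each factor is nonzero. Fix a group, and let each $C_v$ select $T$ of the $S$ coordinates, as follows.
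\begin{itemize}
\item Each of the $u$ databases that hold the whole group selects $T$ coordinates of its own.
\item Another $T$ coordinates are selected by the Cauchy database, if there is one. Each of them is also selected by $T_0-a'$ pieces, taken in cyclic order, so that each piece is used $T-Na'$ times.
\item The remaining $Na'$ coordinates are selected by all $T_0$ pieces.
\end{itemize}
The matrix of this group now splits into one $T_0\times T_0$ block for each coordinate. Every block is invertible, because all square submatrices of a Cauchy matrix are invertible.
\end{proof}

Let $\Lambda=\F_2^c$ with $2^c\geq T+N$, and give the nodes distinct offsets $b_v\in\Lambda$. For a family of $T\times S$ matrices $(C(g))_{g\in\Lambda}$ over $\F$, define
\begin{align}
\mathbf M(g)=\big(G_v\otimes C(g+b_v)\big)_v,\qquad g\in\Lambda .
\end{align}
For each $g$, the elements $g+b_v$ are distinct, so Lemma~\ref{lem:det} applies. Draw all $C(g)$ and $G_n$ independently and uniformly. By the Schwartz--Zippel lemma,
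\begin{align}\label{eq:sz}
\Pr\big[\mathbf M(g)\text{ is singular for some } g\big]\leq 2^{c+1}ST/|\F| .
\end{align}
Fix a public family $C$ for which \eqref{eq:sz} holds over the choice of the $G_n$ alone. For $\F$ large enough the bound is less than one, so every $C(g)$ has rank $T$.

\subsection{Caching Phase}

Let
\begin{align}
\kappa=S^{K-1}(S-T),\qquad m=S\kappa,\qquad \cX=(\F_2^d)^M,
\end{align}
where $d\geq NT+cK$. The $i$th block $x^{(i)}$ of $x\in\cX$ is reserved for user $i$. Piece $j$ of file $\ell$ is a function $w_{\ell,j}:\cX\to\F^m$, so that $L=Tm|\cX|$.

The key of DB$_n$ consists of a uniform matrix $G_n$ and independent uniform shifts $r_{n,1},\dots,r_{n,T}\in\cX$. For every file $\ell$ and position $x$, DB$_n$ stores
\begin{align}\label{eq:store}
z_{n,\ell}(x)=\sum_{j=1}^T G_n[\cdot,j]\otimes w_{\ell,j}(x+r_{n,j})\ \in\ \F^a\otimes\F^m ,
\end{align}
where $G_n[\cdot,j]$ is column $j$. This placement is decentralized and file-wise linear, and it has $\mu KL$ symbols. For a piece, we write $z_{j,\ell}(x)=w_{\ell,j}(x)$.

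\subsection{Retrieval Phase}

\paragraph{Answer maps.}
Let $\cA=(\F^S)^{\otimes K}\otimes\F^T$. Let $C_\ell(g)$ be the map on $\cA$ that applies $C(g)$ to the $\ell$th tensor factor. Its kernel has dimension $T\kappa$. Fix an isomorphism $\iota_{\ell,g}:\F^T\otimes\F^\kappa\to\ker C_\ell(g)$, and define
\begin{align}\label{eq:U}
U_\ell(g)=\iota_{\ell,g}\circ\big(C(g)\otimes I_\kappa\big):\ \F^m=\F^S\otimes\F^\kappa\longrightarrow\cA .
\end{align}
The answer of node $v$ at position $x$ to a \emph{label} $\gamma\in\Lambda^K$ is
\begin{align}\label{eq:answer}
\sum_{\ell=1}^K\big(I\otimes U_\ell(\gamma_\ell)\big)z_{v,\ell}(x).
\end{align}
It consists of one vector of $\cA$ for each row of $G_v$. Each such vector lies in the kernel of $C(\gamma_1)\otimes\dots\otimes C(\gamma_K)\otimes I_T$. It can therefore be sent with $(S^K-T^K)T$ symbols.

\paragraph{Queries.}
We say that user $i$ is \emph{exceptional} if some $\mathbf M(g)$ is singular or if the $NT$ vectors $r_{n,j}^{(i)}$ are linearly dependent. An exceptional user asks DB$_0$ for the whole library and asks the other databases for nothing.

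Otherwise, user $i$, with demand $k$, draws an independent uniform $s_v\in\Lambda^K$ for each node. It then draws $\Phi$ uniformly among the surjective $\F_2$-linear maps $\F_2^d\to\Lambda^K$ that satisfy
\begin{align}\label{eq:phi}
\Phi\, r_{n,j}^{(i)}=s_n+s_j\qquad\text{for all } n,j .
\end{align}
Such maps exist because $d\geq NT+cK$. For $x\in\cX$ we write $\Phi x$ for $\Phi x^{(i)}$. Let
\begin{align}
q_v=s_v+b_ve_k,
\end{align}
where $b_ve_k\in\Lambda^K$ has $b_v$ in coordinate $k$ and zero elsewhere. The user sends $(\Phi,(q_j)_{j\in[T]})$ to DB$_0$ and $(\Phi,q_n)$ to DB$_n$. At every position $x$, node $v$ answers the label $\Phi x+q_v$.

\paragraph{Decoding.}
Choose $\xi_v\in\cX$ with $\Phi\xi_v=s_v$. By \eqref{eq:phi}, the vector $\rho_{n,j}=\xi_n+r_{n,j}+\xi_j$ lies in $\cX_0=\{x\in\cX:\Phi x=0\}$. Fix $g\in\Lambda^K$, and consider functions on the coset $\{x\in\cX:\Phi x=g\}$. Each $\rho\in\cX_0$ acts on them by the translation $(\mathsf t_\rho h)(x)=h(x+\rho)$. Define
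\begin{align}
\tilde w_\ell(x)=\big(w_{\ell,j}(x+\xi_j)\big)_{j\in[T]},\qquad
\tilde G_n[\cdot,j]=G_n[\cdot,j]\,\mathsf t_{\rho_{n,j}},\qquad \tilde G_j=G_j .
\end{align}
By \eqref{eq:store}, the function $x\mapsto z_{v,\ell}(x+\xi_v)$ equals $(\tilde G_v\otimes I)\tilde w_\ell$. The label of node $v$ at $x+\xi_v$ is $g+s_v+q_v=g+b_ve_k$. Its answers at these positions thus form the function
\begin{align}\label{eq:aligned}
(\tilde G_v\otimes I)\,y+\big(\tilde G_v\otimes U_k(g_k+b_v)\big)\tilde w_k,
\qquad\text{where}\quad y=\sum_{\ell\neq k}\big(I\otimes U_\ell(g_\ell)\big)\tilde w_\ell .
\end{align}
The interference $y$ is the same for all nodes.

Let $\tilde{\mathbf M}$ be the stack of the blocks $\tilde G_v\otimes C(g_k+b_v)$. Its entries lie in the commutative $\F$-algebra generated by the translations. In characteristic two, $(\mathsf t_\rho-1)^2=0$. Hence $\det\tilde{\mathbf M}$ is the nonzero scalar $\det\mathbf M(g_k)$ plus a nilpotent element. It is therefore a unit, and $\tilde{\mathbf M}$ is invertible.

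The user applies $C_k(g_k+b_v)$ to \eqref{eq:aligned}. This removes the second term, by \eqref{eq:U}. Stacking the results over $v$ gives $(\tilde{\mathbf M}\otimes I)y$, up to the order of the tensor factors, and so gives $y$. The user next subtracts the first term of \eqref{eq:aligned} and inverts $\iota_{k,g_k+b_v}$. Stacking again gives $(\tilde{\mathbf M}\otimes I_\kappa)\tilde w_k$, and so gives $\tilde w_k$. As $g$ ranges over $\Lambda^K$, the cosets cover $\cX$. Thus $W_k$ is recovered without error.

\paragraph{Privacy from the databases.}
Condition on all the keys $R$. The users are then independent, and it is determined which of them are exceptional. For any other user, adding a common element to all the $s_v$ leaves \eqref{eq:phi} unchanged. Hence $s_n$ is uniform and independent of $\Phi$, and so is $q_n$. The law of $\Phi$ does not involve $k$. This proves \eqref{eq:priv} for DB$_n$, even if it knows $R$.

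\paragraph{Privacy from the data center.}
Condition on the matrices $G_n$. Different users depend on different blocks of the shifts, so their queries are independent. Whether a user is exceptional does not depend on the demands. Suppose that user $i$ is not exceptional, and fix all its $s_v$. The tuple $r=(r_{n,j}^{(i)})_{n,j}$ is uniform among linearly independent tuples. The law of $(r,\Phi)$ is therefore invariant under $(r,\Phi)\mapsto(hr,\Phi h^{-1})$ for every $h\in\mathrm{GL}_d(\F_2)$. This group acts transitively on the surjections $\F_2^d\to\Lambda^K$. So $\Phi$ is a uniform surjection, independent of the $s_v$. The $q_j$ are then uniform, independent of each other and independent of $\Phi$, for every $k$. This proves \eqref{eq:priv} for DB$_0$.

\paragraph{Download cost.}
A user who is not exceptional has normalized download
\begin{align}
\frac{S\,(S^K-T^K)\,T\,|\cX|}{T\,S^K(S-T)\,|\cX|}=\frac{1-\sigma^{-K}}{1-\sigma^{-1}}=f_K(\sigma).
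\end{align}
A user is exceptional with probability at most $2^{c+1}ST/|\F|+2^{NT-d}$, and then has normalized download $K$. Letting $|\F|$ and $d$ grow proves $D^*_{\rm fw}\leq f_K(\sigma)<1+\frac{1}{N\mu}$.

\begin{remark}
The databases need not know $N$. Given a bound $N_{\max}$, take $T$ divisible by every $N\leq N_{\max}$, and replace $m$ by a common multiple of its values for these $N$. The user applies the same query to each group of $S\kappa$ coordinates. One placement distribution then approaches the optimal cost for all $N\leq N_{\max}$. With the other parameters fixed, keys and queries have $O(\log L)$ bits as $d\to\infty$, so sending them costs $o(L)$. The file length $L=Tm2^{dM}$ is exponential in $M$.
\end{remark}

\begin{remark}
If $N\mu\leq1$, the same cost is achievable when DB$_1,\dots,$ DB$_N$ all collude with each other, though not with DB$_0$. Apply Lemma~\ref{lem:det} to a single database whose matrix is the stack of the $G_n$. Give all databases the same $b_n$ and the same $s_n$. They then receive one common query, whose law given $R$ does not depend on the demand. The rest of the proof is unchanged.
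\end{remark}

\section{Converse Proof}\label{sec:conv}

Fix a scheme of cost at most $D$, with $\epsilon\leq1$. Let $\omega$ denote all the keys and queries. Throughout this section, \emph{all entropies and mutual informations are conditioned on $\omega$}. Since $\omega$ is independent of $W$, the constraint \eqref{eq:priv} has the following consequence.
\begin{quote}
(P) The joint entropy of any fixed functions of $(W,\cV_n(M))$, for a single $n$, does not depend on the demands.
\end{quote}

\subsection{Layers of a Linear Placement}

Assume that the caches are linear. An $\F$-linear map is also linear over the prime subfield, and passing to that subfield changes no normalized quantity. We may therefore assume that $\F$ is a prime field. Let $\cZ_n$ be the span of the linear functionals stored at DB$_n$. For a space $P$ of functionals and a vector $X$, we write $PX$ for the values of these functionals at $X$. Inside entropies we abbreviate $PW$ to $P$.

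A \emph{$\tau$-selection} is a tuple $P=(P_0,\dots,P_N)$ of subspaces $P_n\subseteq\cZ_n$ in which each $P_n$ is a function of the view $\cV_n(\tau)$. Sums, intersections and inclusions of selections are taken componentwise. Put $P_+=P_0+\dots+P_N$. For $0\leq\lambda\leq1$, define
\begin{align}
F_\lambda(P)=\E\Big[\lambda\sum_{n=0}^N\dim P_n-\dim P_+\Big],\qquad
\Omega_\lambda(\theta_{1:\tau})=\max_{\tau\text{-selections }P}F_\lambda(P),
\end{align}
where the first $\tau$ users have demands $\theta_{1:\tau}$. We have $0\leq\Omega_\lambda\leq\sigma KL$. Appending demands cannot decrease $\Omega_\lambda$, since the old selections remain available.

The next lemma shows that nonlinear observations do no better than subspaces. It is an entropy inequality of Brascamp--Lieb type. Inequalities of this type for a fixed configuration appear in \cite{Christ,LauNair}, and are used for distributed linear computation in \cite{SunGeneric}. Our version lets each subspace depend on a different view. The proof uses the doubling method of \cite{GengNair,LauNair}, in the form of the polar transform \cite{Arikan}.

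\begin{lemma}\label{lem:bl}
Let $P$ be a $\tau$-selection, and let $V_n$ be any function of $(W,\cV_n(\tau))$. Then
\begin{align}
\lambda\sum_{n=0}^N I(P_n;V_n)-I(P_+;V_{0:N})\leq\Omega_\lambda(\theta_{1:\tau}).
\end{align}
\end{lemma}

\begin{proof}
An \emph{experiment} consists of a pair $(X,\zeta)$ independent of $\omega$, with $X$ uniform on $\F^{KL}$, and of observations $V_n$ that are functions of $(X,\zeta,\cV_n(\tau))$. Its value is
\begin{align}
\Psi=\lambda\sum_n I(P_nX;V_n)-I(P_+X;V_{0:N}).
\end{align}
Let $\Psi^*<\infty$ be the supremum over all experiments. We show that $\Psi^*\leq\Omega_\lambda$.

Take two experiments with the same $\omega$ and with independent pairs $(X,\zeta)$ and $(X',\zeta')$. Their \emph{sum} has source $X+X'$ and observations $(V_n,V_n')$. Their \emph{remainder} has source $X$ and observations $(V_n,V_n',P_n(X+X'))$. By independence and the chain rule,
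\begin{align}
&H(P_nX\mid V_n)+H(P_nX'\mid V_n')\notag\\
&\qquad=H\big(P_n(X+X')\mid V_n,V_n'\big)+H\big(P_nX\mid V_n,V_n',P_n(X+X')\big).
\end{align}
The same identity holds for $P_+$ and the joint observations, because the variables $P_n(X+X')$ together are equivalent to $P_+(X+X')$. Thus the values of the sum and the remainder add up to $\Psi+\Psi'$. The remainder has value at most $\Psi^*$. By induction, the sum of $r$ independent copies of one experiment has a value $\Psi^{(r)}$ with
\begin{align}\label{eq:fold}
\Psi^*-\Psi^{(r)}\leq r(\Psi^*-\Psi).
\end{align}

Let $\chi$ be a nontrivial additive character of $\F$. For each $n$, each value of $\cV_n(\tau)$ and each $\alpha\in P_n$, put
\begin{align}
\beta=\E\big|\E[\chi(\alpha X)\mid V_n]\big|^2\in[0,1],
\end{align}
with the view fixed at that value. The number $\nu$ of these triples does not depend on the experiment. In the $r$-fold sum, $\beta$ becomes $\beta^r$. Fix $0<\delta<\frac12$ and let $u=\lceil\delta^{-2}\rceil$, so that $(1-\delta)^u\leq\delta$. Each $\beta^r$ lies in $(\delta,1-\delta)$ for at most one $r\in\{1,u,\dots,u^\nu\}$. Choose an $r$ in this set for which none does, and pass to the $r$-fold sum.

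Let $P_n'$ be the span of those $\alpha\in P_n$ with $\beta^r\geq1-\delta$. Then $P'$ is a $\tau$-selection. Below, $o(1)$ denotes a term that tends to zero with $\delta$, uniformly over experiments. Shannon entropy is at least collision entropy. Together with Jensen's inequality and Parseval's identity, this gives
\begin{align}
I(P_nX;V_n)\leq\E\log\sum_{\alpha\in P_n}\beta^r\leq\E\log\big(|P_n'|+\delta|\F|^{KL}\big)=\E\dim P_n'+o(1).
\end{align}
Now suppose that $\beta^r\geq1-\delta$, and let $Y,Y'$ be conditionally independent copies of $\alpha X$ given $V_n$. Then $\E\chi(Y-Y')\geq1-\delta$. Since $\F$ is a prime field, $\Pr[Y\neq Y']=o(1)$, and Fano's inequality gives $H(\alpha X\mid V_n)=o(1)$ at that view. Such functionals span $P_+'$. Hence
\begin{align}
I(P_+X;V_{0:N})\geq I(P_+'X;V_{0:N})\geq\E\dim P_+'-o(1).
\end{align}
It follows that $\Psi^{(r)}\leq F_\lambda(P')+o(1)$. By \eqref{eq:fold}, $\Psi^*\leq\Omega_\lambda+o(1)+u^\nu(\Psi^*-\Psi)$. Let $\Psi\to\Psi^*$, and then let $\delta\to0$.
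\end{proof}

A space of functionals is \emph{split} if it is a direct sum of spaces that each involve one file. A selection is split if all its components are split.

\begin{lemma}\label{lem:layers}
Fix integers $J\geq2$ and $B\geq1$ and a number $\eta>0$. Put $\lambda_j=j/J$, and assume that $M\geq B(\lceil(J+1)\sigma K/\eta\rceil+1)$. Then there are demands $\theta_{1:\tau}$ with $\tau\leq M-B$ and $\tau$-selections
\begin{align}
0=P^0\subseteq P^1\subseteq\dots\subseteq P^J=(\cZ_0,\dots,\cZ_N)
\end{align}
with the following properties.
\begin{enumerate}
\item[(a)] The numbers $m_j=\E[\dim P_+^j-\dim P_+^{j-1}]/(KL)$, $j\in[J]$, sum to one and satisfy $\sum_jm_j\lambda_{j-1}\geq\frac1\sigma-\frac1J$.
\item[(b)] Let the next $B$ users have any demands. For every $j\in[J]$, every $\tau$-selection $P\supseteq P^{j-1}$ and all functions $Y_n$ of $(W,\cV_n(\tau+B))$,
\begin{align}
\lambda_{j-1}\sum_nI(Y_n;P_n\mid P_n^{j-1})\leq I(Y_{0:N};P_+\mid P_+^{j-1})+\eta L .
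\end{align}
\item[(c)] If the caches are file-wise linear, then every $P^j$ is split.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with no users. As long as some block of $B$ further demands increases $\sum_{j=0}^J\Omega_{\lambda_j}$ by more than $\eta L$, append such a block. The sum is at most $(J+1)\sigma KL$, so the process stops at some $\tau\leq M-B$. At that point, no block of $B$ demands increases any $\Omega_{\lambda_j}$ by more than $\eta L$.

We choose each $P^j$ to maximize $F_{\lambda_j}$. We have $(P+P')_+=P_++P_+'$ and $(P\cap P')_+\subseteq P_+\cap P_+'$, which gives
\begin{align}
F_\lambda(P+P')+F_\lambda(P\cap P')\geq F_\lambda(P)+F_\lambda(P').
\end{align}
Suppose that $P$ maximizes $F_\lambda$ and $P'$ maximizes $F_{\lambda'}$, where $\lambda\leq\lambda'$. Then
\begin{align}
F_{\lambda'}(P+P')-F_{\lambda'}(P')\geq F_{\lambda'}(P)-F_{\lambda'}(P\cap P')\geq F_\lambda(P)-F_\lambda(P\cap P')\geq0 .
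\end{align}
So $P+P'$ also maximizes $F_{\lambda'}$, and taking partial sums makes the maximizers nested. The zero selection maximizes $F_0$. The full selection maximizes $F_1$, since $F_1(P)$ is the expected dimension of the kernel of $\bigoplus_nP_n\to P_+$.

(a) The $m_j$ sum to one because $\cZ_0$ contains all functionals. The inequality $F_{\lambda_j}(P^j)\geq F_{\lambda_j}(P^{j-1})$ says that $KL\,m_j/\lambda_j\leq\sum_n\E[\dim P_n^j-\dim P_n^{j-1}]$. Summing over $j$ gives $\sum_jm_j/\lambda_j\leq\sigma$. By the Cauchy--Schwarz inequality, $\sum_jm_j\lambda_j\geq1/\sigma$.

(b) Apply Lemma~\ref{lem:bl} at time $\tau+B$, with $\lambda=\lambda_{j-1}$ and $V_n=(Y_n,P_n^{j-1}W)$. Its left side equals
\begin{align}
F_\lambda(P^{j-1})+\lambda\sum_nI(Y_n;P_n\mid P_n^{j-1})-I(Y_{0:N};P_+\mid P_+^{j-1}).
\end{align}
Its right side is at most $\Omega_\lambda(\theta_{1:\tau})+\eta L=F_\lambda(P^{j-1})+\eta L$.

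(c) For a space $U$ of functionals, let $U^{(k)}$ consist of the $W_k$-components of those elements of $U$ that do not involve $W_{k+1:K}$. Put $U^\flat=\bigoplus_kU^{(k)}$. This operation preserves dimensions and inclusions, and it fixes split spaces such as $\cZ_n$. Hence $P^\flat=(P_n^\flat)_n$ is a selection with $\sum_nP_n^\flat\subseteq(P_+)^\flat$, and so $F_\lambda(P^\flat)\geq F_\lambda(P)$. We may thus start from split maximizers. Their partial sums are split as well.
\end{proof}

We will use the following form of summation by parts. If $\sum_{j>h}x_j\geq-\delta$ for all $0\leq h<J$, and $0\leq w_1\leq\dots\leq w_J$, then
\begin{align}\label{eq:abel}
\sum_{j=1}^Jw_jx_j\geq-w_J\delta .
\end{align}

\subsection{Lower Bound in Theorem~\ref{thm:main}}

Let the caches be file-wise linear. Apply Lemma~\ref{lem:layers} with $B=1$ and $J\geq\sigma$. Let $A_n$ be the answer of DB$_n$ to user $\tau+1$, and let $A=A_{0:N}$. Let $Lm_{k,j}$ be the expected increase in dimension of the $W_k$-part from $P_+^{j-1}$ to $P_+^j$. Then $m_j=\frac1K\sum_km_{k,j}$. Define
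\begin{align}
d_{k,j}&=\frac1L\sum_nI(A_n;P_n^j\mid P_n^{j-1},W_{1:k}),&&0\leq k\leq K,\\
e_{k,j}&=\frac1L\,I(A;P_+^j\mid P_+^{j-1},W_{1:k})\quad\text{when }\theta_{\tau+1}=k,&&1\leq k\leq K .
\end{align}
By (P), $d_{k,j}$ does not depend on $\theta_{\tau+1}$.

Use Lemma~\ref{lem:layers}(b) with $Y_n=(A_n,W_{1:k})$. Take for $P$ the split selection that agrees with $P^{j-1}$ on files $1,\dots,k$ and with $P^j$ on the other files. The files are independent, so $I(Y_n;P_n\mid P_n^{j-1})=I(A_n;P_n^j\mid P_n^{j-1},W_{1:k})$, and likewise for $P_+$. Therefore
\begin{align}\label{eq:ratio}
\lambda_{j-1}d_{k,j}\leq e_{k,j}+\eta .
\end{align}

Next let $\theta_{\tau+1}=k$ and $0\leq h<J$. The answer $A_n$ is determined by $\omega$ and $P_n^JW$. Using this and \eqref{eq:rel}, we obtain
\begin{align}
L\sum_{j>h}d_{k-1,j}&=\sum_nH(A_n\mid P_n^h,W_{1:k-1})\\
&\geq H(A\mid P_+^h,W_{1:k-1})\\
&\geq H(W_k\mid P_+^h,W_{1:k-1})+H(A\mid P_+^h,W_{1:k})-\epsilon L\\
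&=L\sum_{j>h}(m_{k,j}+e_{k,j})-\epsilon L,\label{eq:tail}
\end{align}
where \eqref{eq:tail} uses the fact that $P_+^h$ is split.

Put $\Delta_k=\sum_j\lambda_{j-1}^kd_{k,j}$, with $0^0=1$. Apply \eqref{eq:abel} to \eqref{eq:tail} with $w_j=\lambda_{j-1}^{k-1}$, and then use \eqref{eq:ratio}. This gives
\begin{align}
\Delta_{k-1}\geq\sum_j\lambda_{j-1}^{k-1}m_{k,j}+\Delta_k-\epsilon-J\eta .
\end{align}
Since $\Delta_0=\frac1L\sum_nH(A_n)\leq D$ and $\Delta_K=0$, it follows that
\begin{align}
D\geq\sum_{k=1}^K\sum_{j=1}^J\lambda_{j-1}^{k-1}m_{k,j}-K(\epsilon+J\eta).
\end{align}
The same argument applies to every ordering of the files, with the same selections. Averaging over the $K$ cyclic orderings replaces $m_{k,j}$ by $m_j$. Jensen's inequality and Lemma~\ref{lem:layers}(a) then give
\begin{align}
D\geq\sum_{k=1}^K\Big(\frac1\sigma-\frac1J\Big)^{k-1}-K(\epsilon+J\eta).
\end{align}
If $D$ is achievable, schemes exist for all $M$ and $\epsilon$. We can therefore let $\epsilon,\eta\to0$ and then $J\to\infty$. This yields $D\geq f_K(\sigma)$, and completes the proof of Theorem~\ref{thm:main}.

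\subsection{Lower Bounds in Theorem~\ref{thm:joint}}

With coding across files, the layers need not be split, and conditioning on a file can disturb them. We instead let many users request the same file, so that the contribution of that file becomes negligible.

Fix the demands of the first $\tau$ users, and consider the next $B=t^2$ users. Put them in a uniformly random order and cut this order into $t$ batches of $t$ users. All users in batch $b$ demand $k_b$, where $k_1,\dots,k_t$ are independent and uniform on $[K]$. Add the order and the demands to $\omega$. Let $Y_n$ be the collection of answers of DB$_n$ to these $B$ users, and let $Y=Y_{0:N}$.

\begin{lemma}\label{lem:batch}
Let the caches be arbitrary. Let $X_n$ be a function of $(W,\cV_n(\tau))$, and let $X=X_{0:N}$. Then
\begin{align}\label{eq:batch}
\frac{\sum_nH(Y_n\mid X_n)-H(Y\mid X)}{BL}\geq\frac{H(W\mid X)}{KL}-\delta,
\end{align}
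where
\begin{align}
\delta=\frac{B(D-1+\epsilon)}{2K}+\frac tK+\frac{D+1}{t}+\epsilon .
\end{align}
\end{lemma}

\begin{proof}
Write $A_n^u$ for the answer of DB$_n$ to the $u$th user in the random order, and put $A^u=A_{0:N}^u$. Consider the modified system in which this user instead has a fresh uniform demand $k'$. Mark its answers with a hat, and define
\begin{align}
g_u=H(\hat A^u\mid W_{k'},A^{<u},X).
\end{align}
Given the first $u-1$ users of the order, each later user is uniform among the remaining ones. Also, the users draw their queries independently given $R$ and their demands. Dropping $A^u$ from the conditioning in $g_{u+1}$ therefore gives $g_{u+1}\leq g_u$. Moreover, $g_1\leq DL$.

By the chain rule, by (P) for each fixed order, and by \eqref{eq:rel},
\begin{align}
\sum_nH(Y_n\mid X_n)&=\sum_u\sum_nH(\hat A_n^u\mid A_n^{<u},X_n)\\
&\geq\sum_uH(\hat A^u\mid A^{<u},X)\\
&\geq\sum_u\big[H(W_{k'}\mid A^{<u},X)+g_u-\epsilon L\big].\label{eq:b1}
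\end{align}
Given its desired file, the answers to one user have entropy at most $(D-1+\epsilon)L$. The $B$ users request at most $t$ different files. Since $k'$ is fresh and uniform,
\begin{align}\label{eq:b2}
H(W_{k'}\mid A^{<u},X)\geq\frac{H(W\mid A^{<u},X)}{K}\geq\frac{H(W\mid X)-tL-(u-1)(D-1+\epsilon)L}{K}.
\end{align}

To bound $H(Y\mid X)$, first reveal $W_{k_1},\dots,W_{k_t}$. For a user in batch $b$, keep in the conditioning only $X$, the file $W_{k_b}$ and the answers of the earlier batches. Relative to those batches, $k_b$ is a fresh demand. Hence
\begin{align}\label{eq:b3}
H(Y\mid X)\leq tL+t\sum_{b=1}^tg_{(b-1)t+1}\leq tL+tDL+\sum_ug_u,
\end{align}
where the last step uses the monotonicity of $g_u$. Combining \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:b3} proves \eqref{eq:batch}.
\end{proof}

For both lower bounds we may assume that $D\leq1+\frac{1}{N\mu}$.

\paragraph{Linear caches.}
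Apply Lemma~\ref{lem:layers} with $B=t^2$, and define
\begin{align}
d_j=\frac{1}{BL}\sum_nI(Y_n;P_n^j\mid P_n^{j-1}),\qquad e_j=\frac{1}{BL}\,I(Y;P_+^j\mid P_+^{j-1}).
\end{align}
Then $\sum_jd_j\leq D$. Lemma~\ref{lem:layers}(b) with $P=P^j$, averaged over the demands, gives
\begin{align}\label{eq:de}
d_j-e_j\leq(1-\lambda_{j-1})d_j+\eta .
\end{align}
Lemma~\ref{lem:batch} with $X_n=P_n^hW$ gives $\sum_{j>h}(d_j-e_j-m_j)\geq-\delta$ for every $0\leq h<J$. Apply \eqref{eq:abel} with $w_j=1/(1-\lambda_{j-1})\leq J$. Then use \eqref{eq:de}, Jensen's inequality and Lemma~\ref{lem:layers}(a):
\begin{align}
D+J^2\eta\geq\sum_j\frac{m_j}{1-\lambda_{j-1}}-J\delta\geq\frac{1}{1-\frac1\sigma+\frac1J}-J\delta .
\end{align}
Take $t=\lceil K^{1/3}\rceil$ and $J=\lceil K^{1/6}\rceil$, and let $\epsilon,\eta\to0$. Then $\delta=O(K^{-1/3})$, so $D\geq\frac{\sigma}{\sigma-1}-O(K^{-1/6})$. This proves \eqref{eq:lin}.

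\paragraph{Arbitrary caches.}
Use Lemma~\ref{lem:batch} with $\tau=0$ and constant $X_n$. We have $H(Y_0)\leq H(Y)$, and $H(Y_n)\leq\mu KL$ for $n\geq1$. Therefore $N\mu K/B\geq1-\delta$. Take $t=\lceil\sqrt{2N\mu K}\,\rceil$ and let $\epsilon\to0$. This gives
\begin{align}
\frac12\geq1-N\mu(D-1)-O(K^{-1/2}),
\end{align}
which proves \eqref{eq:all} and completes the proof of Theorem~\ref{thm:joint}.

\section{Conclusion}

We studied PIR from a data center and decentralized caches whose placement is hidden from the data center and is reused by any prescribed number of users. For file-wise linear caches and long files, the optimal normalized download cost is $f_K(1+N\mu)$. It is bounded independently of the library size, which no placement known to the data center can achieve when $N\mu<1$. As $K\to\infty$, the same cost is optimal among all linear caches and is within a factor of two of optimal among all caches. We have not determined whether nonlinear caches can improve on $1+\frac{1}{N\mu}$ in this limit, or whether the file length must be exponential in the number of users.

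\end{document}
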